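# Spurious Minima and Surplus Factors in Dynamic Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The procedures of Ha (2026) for determining the structure of a dynamic factor model are justified for global minimizers of a nonconvex least squares objective. We study how far this requirement can be relaxed when there are $q_0$ pervasive factors with filter length $m_0\ge2$ and weak idiosyncratic errors. If exactly $q_0$ factors are fitted, then for every fitted filter length $m\ge m_0$ there is a model with VAR factors in which alternating least squares, started from principal components, is trapped at an inconsistent fit. If at least one surplus factor is fitted and $m>q_0(m_0-1)^2$, then in every model all inconsistent minima of the concentrated objective have depth $O_p(N^{-1/2}+T^{-1/2})$. A long filter is needed: with one surplus factor, minima of nonvanishing depth can occur whenever $m_0\le m\le(q_0-1)(m_0-2)$. Under Ha's assumptions, the dynamic singular value ratio computed from a long filter and sufficiently deep local minimizers overestimates $q_0$ by at most one, and this error is attained.

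## 1 Introduction

Least squares estimation of a static factor model is nonconvex, but all of its local minima are global (Baldi and Hornik, 1989). No such guarantee is available once lagged factors enter the observation equation. Ha (2026) fits $q$ dynamic factors with filter length $m$ by alternating least squares (ALS) and selects $(q,m)$ by comparing residuals. His theorems concern global minimizers, and he recommends several starting values because ALS may miss them.

This paper asks whether the theory extends to fits that are optimal only locally. The natural remedy for local minima is to overfit, either by adding lags or by adding factors. Ha's Proposition 1 shows that, once $q\ge q_0$, the two are interchangeable for representing the common component. We show that they are not interchangeable for finding it. In the worst case, no number of additional lags removes deep spurious minima. One additional factor does, provided the filter is long enough.

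### 1.1 Related literature and contributions of this paper

For $q=1$, the objective is that of the generalized dynamic principal components of Peña and Yohai (2016). Smucler (2019) proves consistency of its global minimizer. We know of no earlier result determining which structures $(q,m)$ admit spurious minima.

Several ideas come from neighboring problems. False minima of output-error criteria under colored inputs go back to Söderström (1975), and minima caused by misplaced time shifts are familiar in sparse blind deconvolution (Zhang, Kuo and Wright, 2018). Our examples combine these two effects. Describing a fit by the difference equations it satisfies is standard in structured low-rank approximation (Roorda and Heij, 1995; Markovsky, 2008). Moving along directions that change a quadratic map only by a positive semidefinite term is a basic device in the analysis of Burer–Monteiro factorizations (Boumal, Voroninski and Bandeira, 2016; Legat, Yuan and Parrilo, 2023). We follow Venturi, Bandeira and Bruna (2019) in studying components of sublevel sets.

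We make three contributions.

First, we construct models satisfying Ha's assumptions in which ALS is trapped. The construction covers every admissible filter length when $q=q_0$, and an explicit range of structures with surplus factors.

Second, we give a condition on $(q,m)$ that excludes deep spurious minima for every factor path and every full-rank loading matrix. For fixed $m_0\ge3$ and at most $q_0$ surplus factors, the two results place the transition at
$$(q-q_0)\,q\,(m-1)\asymp q_0^2 .$$

Third, we find the exact worst-case error of the dynamic singular value ratio when the filter is long and deep local minimizers replace global ones.

Section 2 sets up the problem. Section 3 studies the objective, and Section 4 studies selection. Section 5 concludes. The proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|a\|_T=T^{-1/2}\|a\|_F$. The orthogonal projection on a subspace $W$ is $P_W$, and $M_W=I-P_W$. The lag operator is $L$, and $e_j$ is a coordinate vector. For a real Laurent polynomial matrix, $A^*(z)=A(1/z)'$. A property is *generic* if it holds outside the zero set of a nonzero polynomial.

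## 2 Model, Assumptions, and Local Minimizers

### 2.1 Model

We observe
$$x_t=\sum_{l=0}^{m_0-1}\lambda_lf_{t-l}+\varepsilon_t\in\mathbb R^N,\qquad f_t\in\mathbb R^{q_0},\qquad t=1,\dots,T,$$
where $q_0\ge1$ and $m_0\ge2$ are fixed. Put $r_0=q_0m_0$, $g_t=(f_t',\dots,f_{t-m_0+1}')'$ and $\Gamma=(\lambda_0,\dots,\lambda_{m_0-1})$. In matrix form, $X=C_0+E$ with $C_0=G\Gamma'$.

For a candidate path $h=(h_t)_{t=2-m}^T$ in $\mathbb R^q$, let $G(h)$ be the $T\times qm$ matrix with rows $(h_t',\dots,h_{t-m+1}')$. The objective is
$$\mathcal L(h,\Lambda)=\frac1{NT}\|X-G(h)\Lambda'\|_F^2,\qquad\Lambda\in\mathbb R^{N\times qm}.$$
ALS minimizes it alternately over $\Lambda$ and over $h$. Let $\mathcal C_{q,m}$ be the set of matrices $G(h)\Lambda'$, with $\mathcal C_{0,m}=\{0\}$.

A structure is *admissible* if $q\ge q_0$ and $qm\ge r_0$. In that case $C_0\in\mathcal C_{q,m}$ (Ha, 2026, Proposition 1). We abbreviate
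$$s=q-q_0,\qquad k=r_0-q,\qquad n=q(m-1).$$

### 2.2 Assumptions

The following are Ha's first four assumptions. Limits are taken as $N,T\to\infty$, with $q_{\max}$ and $m_{\max}$ fixed.

**Assumption 1.** $G'G/T$ and $\Gamma'\Gamma/N$ converge in probability to positive definite matrices.

**Assumption 2.** $\|E\|=O_p(\sqrt{N+T})$.

**Assumption 3.** The $(r_0+q_{\max}m_{\max}+1)$-th singular value of $E/\sqrt{N+T}$ is bounded away from zero in probability.

**Assumption 4.** For $q<q_0$ and $m\le m_{\max}$, the quantity $\inf_{C\in\mathcal C_{q,m}}\|C_0-C\|/\sqrt{NT}$ is bounded away from zero in probability.

### 2.3 Local minimizers

Let $T\ge qm$. Call $h$ *regular* if $G(h)$ has full column rank, and write $W(h)$ for its column space. Regular paths are generic. Let $\mathcal W$ be the closure of $\{W(h):h\text{ regular}\}$ among the $qm$-dimensional subspaces of $\mathbb R^T$, with distance $\|P_W-P_{W'}\|$. Concentrating out the loadings gives
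$$V(W)=\frac{\|M_WX\|_F^2}{NT},\qquad W\in\mathcal W,$$
with fitted common component $P_WX$. Since $\mathcal W$ is compact, a global minimizer exists. For admissible structures, its value is at most $V_E=\|E\|_F^2/(NT)$.

**Definition.** For $\tau>0$, a space $W\in\mathcal W$ is a *$\tau$-local minimizer* if it minimizes $V$ on the connected component of $\{V<V(W)+\tau\}$ that contains it.

Thus $\tau$ measures depth: no better fit can be reached without climbing by at least $\tau$. Global minimizers are $\tau$-local for every $\tau$. Strict local minimizers are $\tau$-local for small $\tau$.

## 3 Estimation

### 3.1 Structures with deep spurious minima

**Theorem 1.** *Let $(q,m)$ be admissible, with $m\ge2$ and*
$$s\left(\lceil n/q_0\rceil+1\right)\le q_0(m_0-2).\tag{1}$$
*There are a constant $\tau>0$ and a common component with true structure $(q_0,m_0)$, stable and invertible Gaussian VARMA factors, and satisfying Assumptions 1 and 4, with the following properties. For any errors satisfying Assumption 2, with probability approaching one:*

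*(a) some $\tau$-local minimizer has $V\ge V_E+\tau$;*

*(b) there is a nonempty open set of initial paths from which every ALS iterate has $\mathcal L\ge V_E+\tau$;*

*(c) if $q=q_0$, the factors may be taken to follow $f_t=\frac12f_{t-m}+u_t$, and the set in (b) contains the first $q_0$ principal components, extended by zero to $t\le0$.*

*For the fits $\hat C$ in (a) and (b), both $\|\hat C-C_0\|_F/\sqrt{NT}$ and $\|X-\hat C\|/\sqrt{NT}$ are bounded away from zero in probability.*

Condition (1) always holds when $q=q_0$. In the examples, the panel responds more strongly to lagged factors than to current ones. The trapped fit treats the lagged factors as current and accounts for the contemporaneous response by forecasting it. Nearby fits that explain the strong directions are still essentially functions of the past, so they cannot improve on the forecast error.

### 3.2 Structures without deep spurious minima

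Define
$$\vartheta=\frac{2r_0\|C_0\|\,\|E\|+qm\|E\|^2}{NT}.$$
Assumptions 1 and 2 give $\vartheta=O_p(N^{-1/2}+T^{-1/2})$.

**Theorem 2.** *Let $\Gamma$ have full column rank and let $T\ge qm$. Suppose that either $q\ge r_0$, or $q_0<q<r_0$ and $d=\lfloor n/k\rfloor$ satisfies*
$$d\ge m_0-2\qquad\text{and}\qquad2s\lfloor d/2\rfloor\ge k.\tag{2}$$
*Then every $\tau$-local minimizer $W$ with $\tau>2\vartheta$ satisfies*
$$V(W)\le V_E\qquad\text{and}\qquad\|P_WX-C_0\|_F\le2\sqrt{qm+r_0}\,\|E\|.$$

The theorem is deterministic and places no restriction on the factor path. Its error bound is the one Ha obtains for global minimizers. When $E=0$, it shows that every strict local minimizer is an exact fit.

For the structure $(q_0,m_0)=(4,2)$ that Ha estimates from FRED–MD, Theorem 1 applies to $(4,m)$ for all $m\ge2$. Theorem 2 applies already to $(5,4)$ and to $(6,2)$.

### 3.3 Comparison of the two bounds

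**Corollary 1.** *Let $(q,m)$ be admissible with $m\ge2$.*

*(a) Theorem 1 applies if $3sn\le q_0^2(m_0-2)$. For $s=1$, it applies if $m\le(q_0-1)(m_0-2)$.*

*(b) The condition on $(q,m)$ in Theorem 2 holds if $\min(s,q_0)\,n\ge q_0^2(m_0-1)^2$. In particular, it holds for every $q>q_0$ if $m>q_0(m_0-1)^2$.*

One is therefore the exact number of surplus factors needed when the filter may be long. For fixed $m_0\ge3$, the filter length needed with one surplus factor grows linearly in $q_0$.

## 4 Determining the Number of Dynamic Factors

Fix $m$, and choose a fit $W_q$ with structure $(q,m)$ for each $q\le q_{\max}$. Put $\hat\delta_{q+1,m}=\|M_{W_q}X\|$ and $\hat\delta_{1,m}=\|X\|$. Ha's estimator $\hat q(m)$ is the smallest maximizer over $1\le q\le q_{\max}$ of
$$DR_{q,m}=\hat\delta_{q,m}/\hat\delta_{q+1,m}.$$

**Theorem 3.** *Let $q_{\max}>q_0$ and $q_0(m_0-1)^2<m\le m_{\max}$. Let $\tau_{NT}\to0$ with $\tau_{NT}\sqrt{\min(N,T)}\to\infty$.*

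*(a) Under Assumptions 1–4, for any choice of $\tau_{NT}$-local minimizers,*
$$\mathbb P\{\hat q(m)\in\{q_0,q_0+1\}\}\to1.$$

*(b) There are a model satisfying Assumptions 1–4 and a choice of $\tau_{NT}$-local minimizers for which $\mathbb P\{\hat q(m)=q_0+1\}\to1$.*

The information criteria are also affected. Take the model of Theorem 1 with $(q,m)=(q_0,m_0)$. Suppose a trapped fit is used for this structure and a global minimizer for some other admissible candidate. The fit terms of Ha's PC, DC and IC then favor the other candidate by a nonvanishing margin. Since the penalties vanish, the true structure is selected with probability tending to zero.

## 5 Conclusion

Consistency of the dynamic least squares fit cannot be extended from global to deep local minimizers at the true number of factors, whatever the filter length. It can be extended with one surplus factor and a long filter.

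The results have limits. The bounds in Corollary 1 differ by a factor of order $m_0$, and for $m_0=2$ we have no example with $q>q_0$. The examples depend on $(q,m)$, and they do not bound the success probability of random restarts. Theorem 2 describes the objective on the closed set $\mathcal W$. It permits shallow minima and is not a convergence theorem for ALS.

## 6 Appendix

### 6.1 Preliminary lemmas

Let $V_0(W)=\|M_WC_0\|_F^2/(NT)$. For a polynomial matrix $B(z)$ with $q$ columns and degree at most $m-1$, let $B_T$ be the linear map $h\mapsto(B(L)h_t)_{t=1}^T$.

**Lemma 1.** *For every $W\in\mathcal W$, $|V(W)-V_E-V_0(W)|\le\vartheta$. If $\hat C$ has rank at most $qm$ and $\Delta=\hat C-C_0$, then*
$$\left|\|X-\hat C\|_F^2-\|E\|_F^2-\|\Delta\|_F^2\right|\le2\sqrt{qm+r_0}\,\|E\|\,\|\Delta\|_F.\tag{3}$$

*Proof.* Expand
$$\|M_WX\|_F^2=\|M_WC_0\|_F^2+2\operatorname{tr}(E'M_WC_0)+\|E\|_F^2-\|P_WE\|_F^2.$$
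The trace is at most $r_0\|C_0\|\|E\|$ in absolute value, and $\|P_WE\|_F^2\le qm\|E\|^2$. The left side of (3) equals $2|\operatorname{tr}(E'\Delta)|$, and $\Delta$ has rank at most $qm+r_0$. ∎

**Lemma 2.** *Let $h_\sigma$ be a rational function of $\sigma$ on a compact interval, regular for at least one $\sigma$. Then $W(h_\sigma)$ is defined off a finite set and extends to a continuous path in $\mathcal W$.*

*Proof.* The entries of $P_{W(h_\sigma)}$ are bounded rational functions. ∎

**Lemma 3** (De Terán et al., 2016; the degree formula is due to Forney, 1975). *Let $(d_1,\dots,d_a)$ and $(d_1',\dots,d_b')$ be lists of nonnegative integers with equal sums. There are real polynomial matrices $R$, of size $a\times(a+b)$ with row degrees $d_i$, and $B$, of size $(a+b)\times b$ with column degrees $d_j'$, such that $RB=0$ and the following holds. Every polynomial row $\phi$ with $\phi B=0$ is uniquely $\sum_i\psi_iR_i$ with polynomials $\psi_i$, and $\deg\phi=\max_i(\deg\psi_i+d_i)$. The symmetric statement holds for polynomial columns annihilated by $R$.*

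### 6.2 Proof of Theorem 1

Let $u_t$ be i.i.d. $N(0,I_{q_0})$.

**Lemma 4.** *Under the conditions of Theorem 1, there are a $q\times q_0$ polynomial matrix $\Theta$ of degree at most $m_0-2$ with no constant left null vector, and a polynomial matrix $B_*=\binom{Q_*}{D_*}$ of degree at most $m-1$ with $Q_*$ of size $q\times q$ and invertible on $|z|\le1$, with the following properties. With $\rho_*=D_*Q_*^{-1}$, the equations*
$$v_t=\Theta(L)f_{t-1},\qquad f_t=\rho_*(L)v_t+u_t$$
*define a stable and invertible VARMA process, and:*

*(i) for $h^*_t=Q_*(L)^{-1}v_t$, the vector $(h_t^*,\dots,h_{t-m}^*)$ has a nonsingular covariance matrix;*

*(ii) if $B=\binom QD$ has degree at most $m-1$, is close enough to $B_*$, and satisfies $DQ^{-1}\Theta=\rho_*\Theta$, then $B=B_*H$ for a constant matrix $H$;*

*(iii) $\|\Delta\|_F\le C\|B_{*,T}\Delta\|_F$ for all paths $\Delta$ and all $T\ge n$, with $C$ independent of $T$.*

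*Proof.* For $s=0$, take $\Theta=Q_*=I$ and $D_*=\frac12z^{m-1}I$. Then $f_t=\frac12f_{t-m}+u_t$ and $h_t^*=f_{t-1}$, so (i) and (iii) are immediate. In (ii), $D=\frac12z^{m-1}Q$ forces $Q$ to be constant.

Let $s\ge1$ and $\kappa=\lfloor q_0(m_0-2)/s\rfloor$. By (1), $\kappa>\lceil n/q_0\rceil\ge1$. Apply Lemma 3 with $q_0$ column degrees equal to $m_0-2$ and $s$ row degrees in $\{\kappa,\kappa+1\}$. This gives $\Theta$ such that
$$\phi\Theta=0\ \text{ and }\ \deg\phi<\kappa\quad\Longrightarrow\quad\phi=0.\tag{4}$$

Choose distinct reals $\zeta_1,\dots,\zeta_n>1$ at which no row of $\Theta$ vanishes. Choose labels $j_i\in\{1,\dots,q\}$ taking each value $m-1$ times, and labels $b_i\in\{1,\dots,q_0\}$ taking each value at most $\lceil n/q_0\rceil$ times. Set
$$Q_*=\operatorname{diag}\Big(\prod_{i:j_i=j}(z-\zeta_i)\Big)_{j\le q},\qquad\rho_*=\mu\sum_{i=1}^n\frac{e_{b_i}e_{j_i}'}{z-\zeta_i},\qquad D_*=\rho_*Q_*.$$
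Take $\mu>0$ so small that $\|\rho_*\Theta\|<1$ on $|z|\le1$. Then $f=(I-L\rho_*(L)\Theta(L))^{-1}u$ is stable and invertible, with positive definite spectral density. The kernel of $Q_*(\zeta_i)$ is spanned by $e_{j_i}$, and $D_*(\zeta_i)e_{j_i}\ne0$. Hence $B_*(\zeta_i)$ has full column rank.

(i) Suppose $\phi(L)h_t^*=0$ with $\deg\phi\le m$. Then $\phi Q_*^{-1}\Theta=0$. The residue of $\phi Q_*^{-1}$ at $\zeta_i$ is a multiple of $e_{j_i}'$. It must vanish, because $e_{j_i}'\Theta(\zeta_i)\neq0$. So $\phi Q_*^{-1}$ is a polynomial of degree at most one, and it is zero by (4).

(ii) Near $B_*$, the leading coefficient of $Q$ is invertible and $\det Q$ has $n$ simple zeros. Thus $\rho=DQ^{-1}$ is bounded at infinity and has at most $n$ poles, all simple with rank-one residues.

The function $\rho\Theta=\rho_*\Theta$ has at each $\zeta_i$ a nonzero residue with column space spanned by $e_{b_i}$. So the poles of $\rho$ are the $\zeta_i$, and its residues have these same column spaces. Row $b$ of $\rho-\rho_*$, multiplied by $\prod_{i:b_i=b}(z-\zeta_i)$, is therefore a polynomial of degree at most $\lceil n/q_0\rceil$ annihilating $\Theta$. By (4), $\rho=\rho_*$.

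It follows that $B=B_*H$ with $H=Q_*^{-1}Q$. The residue of $H$ at $\zeta_i$ is annihilated by $B_*(\zeta_i)$ and hence vanishes. As $H$ is bounded at infinity, it is constant.

(iii) Suppose $B_{*,n}\Delta=0$. The equations for $Q_*$ give $\Delta_t=\sum_ia_i\zeta_i^{-t}e_{j_i}$. Those for $D_*$ give $\sum_ia_i\zeta_i^{-t}D_*(\zeta_i)e_{j_i}=0$ for $t=1,\dots,n$. By the Vandermonde determinant, all $a_i=0$. So $B_{*,n}$ is injective. Summing the resulting inequality over all windows of length $n$ proves (iii). ∎

Write $v$ and $f$ also for the data matrices over $t=1,\dots,T$, and put $W_*=W(h^*)$.

**Lemma 5.** *For every small enough $\epsilon>0$ there is $c\in(0,1)$ such that, with probability approaching one, no $W\in\mathcal W$ satisfies*
$$\epsilon/2<\|P_W-P_{W_*}\|<\epsilon,\qquad\|M_Wv\|_T^2<c,\qquad\|M_Wf\|_T^2<q_0+c.$$

*Proof.* Suppose the claim fails for every $c$. By the ergodic theorem we can select realizations, with $T\to\infty$, along which all sample autocovariances of $(u,f,v,h^*)$ converge to their population values and any fixed number of end observations is $o(\sqrt T)$. Along them there are spaces $W$ with
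$$\epsilon/2<\|P_W-P_{W_*}\|<\epsilon,\qquad\|M_Wv\|_T\to0,\qquad\limsup\|M_Wf\|_T^2\le q_0.$$
By density we may take $W=W(h)$ with $h$ regular. Constants below do not depend on $\epsilon$.

*Step 1: $h$ is close to $h^*$.* This adapts the shift argument in the proof of Ha's Proposition 3. Let $a$ be a linear combination of the coordinates of $h$, with $\|a\|_T=1$. For $0\le l<m$, the vector $(a_{t-l})_{t=1}^T$ lies in $W$. It is therefore within $\epsilon$ of $\phi_l(L)h^*$ in $\|\cdot\|_T$, for some row $\phi_l$ of degree at most $m-1$.

Comparing consecutive lags on $t=2,\dots,T$ and using Lemma 4(i), the coefficients of $\phi_{l+1}-z\phi_l$ are $O(\epsilon)$. Hence $\phi_{m-1}=z^{m-1}\phi_0+O(\epsilon)$. The degree bound then gives $\phi_l=z^l\phi_0(0)+O(\epsilon)$ for all $l$, so $\|a-\phi_0(0)h^*\|_T=O(\epsilon)$.

The coordinates of $h$ and of $h^*$ both span $q$-dimensional spaces. After a change of basis, therefore, $\|h-h^*\|_T=O(\epsilon)$.

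*Step 2: the regression coefficients.* We have $v=Q_*(L)h^*$ and $f=D_*(L)h^*+u$, where $h_t^*$ depends only on $u_{t-1},u_{t-2},\dots$. So the coefficients from regressing $(v,f)$ on $G(h)$ are within $O(\epsilon)+o(1)$ of $B_*$. Along a subsequence they converge to some $B=\binom QD$. For small $\epsilon$, $B$ lies in the neighborhood of Lemma 4(ii), and $Q$ is invertible on $|z|\le1$. Moreover,
$$\|v-Q(L)h\|_T\to0,\qquad\limsup\|f-D(L)h\|_T^2\le q_0.\tag{5}$$

*Step 3: the fit is a forecast.* Let $\rho_J$ be the Taylor polynomial of degree $J$ of $\rho=DQ^{-1}$. The sum $\omega_J$ of the norms of the coefficients of $D-\rho_JQ$ tends to zero. For $t>J$,
$$D(L)h_t-\rho_J(L)v_t=(D-\rho_JQ)(L)h_t+\rho_J(L)\big(Q(L)h_t-v_t\big).\tag{6}$$
Over $t>J$, the right side has norm at most $C\omega_J+o(1)$. Letting first $T\to\infty$ and then $J\to\infty$ in (5),
$$q_0\ge\mathbb E\|f_t-\rho(L)v_t\|^2=q_0+\mathbb E\|(\rho_*-\rho)(L)\Theta(L)f_{t-1}\|^2.$$
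Thus $\rho\Theta=\rho_*\Theta$, and $B=B_*H$ by Lemma 4(ii). The matrix $H$ is invertible because $Q$ is. Replacing $h_t$ by $Hh_t$, we may assume $B=B_*$.

*Step 4: contradiction.* Put $\Delta=h-h^*$. By (5), $\|Q_*(L)\Delta\|_T\to0$. As in (6), $D_*(L)\Delta$ has norm at most $C\omega_J+o(1)$ over $t>J$. Over $t\le J$, $u$ has norm $o(1)$. Hence $T^{-1}\sum_tu_t'D_*(L)\Delta_t\to0$, and
$$\|f-D_*(L)h\|_T^2=q_0+\|D_*(L)\Delta\|_T^2+o(1).$$
By (5), $\|D_*(L)\Delta\|_T\to0$. Lemma 4(iii) gives $\|\Delta\|_T\to0$, so $\|P_W-P_{W_*}\|\to0$. This is a contradiction. ∎

**Proof of Theorem 1.** *The model.* The coordinates of $v_t$ are linearly independent combinations of $f_{t-1},\dots,f_{t-m_0+1}$. Choose $w_t$, possibly empty, so that $(v_t,f_t,w_t)$ is a nonsingular linear transformation of $g_t$. Let $U$ be $N\times r_0$ with orthonormal columns. For a small constant $\eta>0$, define the common component
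$$\sqrt N\,U\,(v_t',\ \eta f_t',\ \eta^2w_t')'.$$
Assumption 1 holds, and
$$V_0(W)=\|M_Wv\|_T^2+\eta^2\|M_Wf\|_T^2+\eta^4\|M_Ww\|_T^2.$$

To verify Assumption 4, place $\ell$ consecutive lags of a $T\times N$ matrix side by side. For $C_0$, the result has $q_0(m_0+\ell-1)$ singular values of order $\sqrt{NT}$, because the spectral density of $f$ is positive definite. For $C\in\mathcal C_{q',m'}$, it has rank at most $q'(m'+\ell-1)$. This is smaller when $q'<q_0$ and $\ell$ is a large constant. Stacking multiplies spectral norms by at most $\sqrt\ell$, so Assumption 4 follows. Since $C_0$ has rank $r_0$, the true structure is $(q_0,m_0)$.

*The trap.* The statements below hold with probability approaching one. Take $\epsilon$ and $c$ from Lemma 5, and let
$$\mathcal U=\{W\in\mathcal W:\|P_W-P_{W_*}\|<3\epsilon/4\}.$$
Since $\|M_{W_*}f\|_T^2\to_pq_0$, a small enough $\epsilon$ gives $V_0\ge\eta^2q_0/2$ on $\mathcal U$. For small $\eta$, Lemma 5 gives $V_0\ge\eta^2(q_0+c)$ on the boundary of $\mathcal U$. Also,
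$$V_0(W_*)\le\eta^2q_0+C\eta^4+o_p(1)\le\eta^2(q_0+c/4),\tag{7}$$
where $C$ does not depend on $\eta$.

Put $\tau=\eta^2c/4$ and $\bar V=V_E+\eta^2(q_0+3c/4)$. By Lemma 1 and $\vartheta=o_p(1)$:

- $V\ge V_E+\tau$ on $\mathcal U$;
- $V>\bar V$ on the boundary of $\mathcal U$;
- $V(W_*)\le\bar V-\tau$.

So $\mathcal O=\mathcal U\cap\{V<\bar V\}$ is a nonempty union of components of $\{V<\bar V\}$. A minimizer of $V$ on the closure of $\mathcal U$ lies in $\mathcal O$ and is $\tau$-local. This proves (a).

*Part (b).* Start from a regular $h^0$ with $W(h^0)\in\mathcal O$. Such paths form an open set containing $h^*$. The first regression gives $\mathcal L(h^0,\Lambda^0)<\bar V$. Because $\mathcal L$ is convex in each block, the segments between consecutive iterates stay in one component $\mathcal K$ of the open set $\{\mathcal L<\bar V\}$.

Any $(h,\Lambda)\in\mathcal K$ with $h$ regular is joined to $(h^0,\Lambda^0)$ by a polygonal path in $\mathcal K$ with regular vertices. By Lemma 2, this induces a path in $\{V<\bar V\}$. Hence $W(h)\in\mathcal O$, and $\mathcal L(h,\Lambda)\ge V(W(h))\ge V_E+\tau$. By density, the bound holds on all of $\mathcal K$.

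*Part (c).* Here $h^*=v$, and
$$\|XX'/(NT)-vv'/T\|\le C\eta^2+o_p(1).$$
The $q_0$ nonzero eigenvalues of $vv'/T$ are bounded away from zero. By the Davis–Kahan inequality, some basis $h^0$ of the leading principal components, extended by zero, has $\|h^0-h^*\|_T\le C\eta^2+o_p(1)$. The same bound, with another constant, holds for $\|P_{W(h^0)}-P_{W_*}\|$. Thus (7) holds for $W(h^0)$ as well, and $W(h^0)\in\mathcal O$ for small $\eta$.

Finally, an objective value of at least $V_E+\tau$ and (3) give $\|\hat C-C_0\|_F^2\ge\tau NT/2$. The claim about the residual follows from
$$\|X-\hat C\|\ge\|\hat C-C_0\|_F/\sqrt{qm+r_0}-\|E\|.\qquad∎$$

### 6.3 Proof of Theorem 2

Write $\Gamma/\sqrt{NT}=U\Gamma_1$, where $U$ has orthonormal columns and $\Gamma_1$ is invertible. Put $y_t=\Gamma_1g_t$ and stack these vectors in $y\in\mathbb R^{r_0T}$. Let $\mathcal B$ be the space of $r_0\times q$ polynomial matrices of degree at most $m-1$. For regular $h$,
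$$V_0(W(h))=\min_{B\in\mathcal B}\|y-B_Th\|^2.$$

In Lemmas 6 and 7, suppose that $q_0<q<r_0$ and that (2) holds. Choose $d_1,\dots,d_k\in\{d,d+1\}$ with sum $n$. Let $\mathcal R$ be the space of $k\times r_0$ polynomial matrices whose $i$-th row has degree at most $d_i$. For $R\in\mathcal R$, define
$$R_Ty=\big(R_i(L)y_t\big)_{i\le k,\ d_i<t\le T}\in\mathbb R^{kT-n}.$$
Up to a reversal of time, the transpose of $R_T$ multiplies polynomial rows by $R$. So $R_T$ is onto whenever $R$ has full row rank as a polynomial matrix.

**Lemma 6.** *For generic $R\in\mathcal R$ there is $S\in\mathcal R$ of full row rank with $S_Ty=0$ and $SR^*+RS^*=0$.*

*Proof.* Put $p=r_0-q_0=k+s$. Let $K_0$ be the $p\times r_0$ matrix with rows $e_{j+q_0}'-ze_j'$, and let $K=K_0\Gamma_1^{-1}$. The lag structure of $g_t$ gives $K(L)y_t=0$ for $t\ge2$.

We seek $S=z^{-1}AK$, where $A$ is $k\times p$ and its $i$-th row has exponents in $[1,d_i]$. Any such $S$ lies in $\mathcal R$ and satisfies $S_Ty=0$. It has full row rank if $A$ does. With $Y=zRK^*$, the remaining requirement is
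$$\Phi_Y(A):=AY^*+YA^*=0.$$

*Step 1: $Y$ is unrestricted.* Row $i$ of $Y$ has exponents in $[0,d_i+1]$. With $\tilde R=R(\Gamma_1')^{-1}$, we have $Y_{ij}=z\tilde R_{i,j+q_0}-\tilde R_{ij}$. Thus $Y_i=0$ exactly when the last $q_0$ entries of $\tilde R_i$ have degree at most $d_i-m_0+1$ and determine the others through these equations. Since $d_i\ge m_0-2$, the map $R_i\mapsto Y_i$ has rank
$$r_0(d_i+1)-q_0(d_i-m_0+2)=p(d_i+2).$$
It is therefore onto, and it suffices to treat generic $Y$.

*Step 2: one point at which $\Phi_Y$ is onto.* The map $\Phi_Y$ takes values in the space $\mathcal H$ of matrices $H=H^*$ whose $(i,j)$ entry has exponents in $[-d_j,d_i]$. By (2), there are distinct pairs
$$(l_i,\nu_i)\in\{1,\dots,2\lfloor d/2\rfloor\}\times\{1,\dots,s\},\qquad l_1\le\dots\le l_k.$$
Let $\beta$ be the $k\times s$ matrix with rows $z^{l_i}e_{\nu_i}'$, and put $Y^\circ=(I_k,\beta)$. For $A=(A_1,\alpha)$,
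$$\Phi_{Y^\circ}(A)=A_1+A_1^*+\alpha\beta^*+\beta\alpha^*.$$
The term $A_1+A_1^*$ ranges over all elements of $\mathcal H$ with zero constant coefficient. The constant coefficient of $\beta\beta^*$ is $I_k$. So $\alpha=H_0\beta/2$ produces any symmetric constant coefficient $H_0$. Hence $\Phi_{Y^\circ}$ is onto $\mathcal H$.

*Step 3: a solution of full rank.* Take $\alpha_i=z\beta_i$ if $l_i$ is odd, and $\alpha_i=-z^{-1}\beta_i$ if $l_i$ is even. These rows have exponents in $[1,d]$. The $(i,j)$ entry of $\alpha\beta^*+\beta\alpha^*$ is
$$\pm z^{l_i-l_j}(z+z^{-1})\quad\text{if }\nu_i=\nu_j\text{ and }l_i\equiv l_j\pmod2,$$
and zero otherwise. All exponents are odd, so there is no constant term.

Let $-A_1$ be the part of this matrix with positive exponents. Then $A^\circ=(A_1,\alpha)$ lies in $\ker\Phi_{Y^\circ}$. The matrix $A_1$ is lower triangular with diagonal entries $\pm z$, so $A^\circ$ has full row rank.

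*Step 4: generic $Y$.* Wherever $\Phi_Y$ is onto, the orthogonal projection of $A^\circ$ on $\ker\Phi_Y$ is a rational function of $Y$. It has full row rank at $Y^\circ$, and therefore for generic $Y$. ∎

**Lemma 7.** *For generic $B\in\mathcal B$, the map $B_T$ is injective and there is $R\in\mathcal R$ with the following properties: $RB=0$; $R$ has full row rank; $R$ satisfies the conclusion of Lemma 6; and $\tilde B\mapsto R\tilde B$ maps $\mathcal B$ onto the space $\mathcal Z$ of $k\times q$ matrices whose $i$-th row has degree at most $d_i+m-1$.*

*Proof.* Take $(R^\circ,B^\circ)$ from Lemma 3, with row degrees $d_i$ and all column degrees equal to $m-1$.

On columns of degree at most $m-1$, multiplication by $R^\circ$ has a kernel of dimension $q$. Its rank is $r_0m-q=n+km$, so $\tilde B\mapsto R^\circ\tilde B$ is onto $\mathcal Z$.

On rows of degree at most $J$, where $J\ge d$, multiplication by $B^\circ$ has a kernel of dimension $k(J+1)-n$. Its rank is $q(J+m)$, so it is onto the rows of degree at most $J+m-1$. Taking $J=d_i$ shows that $\tilde R\mapsto\tilde RB^\circ$ is onto $\mathcal Z$. Taking $J=T-1$ shows that the transpose of $B_T^\circ$ is onto, so $B_T^\circ$ is injective.

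Choose $R^1$ close to $R^\circ$ in the generic set of Lemma 6. Let $B^1$ be the orthogonal projection of $B^\circ$ on $\{\tilde B:R^1\tilde B=0\}$. Then $B^1$ is close to $B^\circ$, so all the rank properties above hold at $(R^1,B^1)$.

For generic $B$, let $R(B)$ be the orthogonal projection of $R^1$ on $\{\tilde R:\tilde RB=0\}$. This is a rational function of $B$, defined at $B^1$ and equal to $R^1$ there. Each required property is implied by the nonvanishing of a rational function of $B$ that is nonzero at $B^1$. All of them therefore hold generically. ∎

**Lemma 8.** *Under the conditions of Theorem 2, $V_0$ has infimum zero on every connected component of $\{V_0<a\}$, for every $a>0$.*

*Proof.* The set $\{V_0<a\}$ is semialgebraic, so it has finitely many components (Bochnak, Coste and Roy, 1998, Theorem 2.4.5). Each is therefore open in $\mathcal W$. A given component contains some $W(h)$ with $h$ regular, and we may choose a generic $B$ with $\|y-B_Th\|^2<a$.

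We construct rational functions $(h_\sigma,B_\sigma)$ of $\sigma\ge0$, with $B_\sigma$ bounded, that are defined at $\sigma=0$ and start from $B$. Off a finite set, their loss $\ell(\sigma)=\|y-B_{\sigma,T}h_\sigma\|^2$ will satisfy
$$\ell(\sigma)\le\ell(0)\le\|y-B_Th\|^2,\qquad\ell(\sigma)\to0\ \text{ as }\sigma\to\infty.\tag{8}$$

If $q\ge r_0$, the matrix $B(0)$ has full row rank, so $B_T$ is onto. Take $B_\sigma=B$, and let $h_\sigma$ be a fixed exact solution.

Otherwise take $R$ and $S$ from Lemmas 7 and 6, and put $R_\sigma=R+\sigma S$. The entries of $R_TS_T'$ are coefficients of $RS^*$. Hence $R_TS_T'+S_TR_T'=0$, and
$$R_{\sigma,T}R_{\sigma,T}'=R_TR_T'+\sigma^2S_TS_T',\qquad R_{\sigma,T}\,y=R_Ty.$$
The squared distance from $y$ to $\ker R_{\sigma,T}$ is therefore
$$(R_Ty)'\big(R_TR_T'+\sigma^2S_TS_T'\big)^{-1}(R_Ty).\tag{9}$$
Since $S_T$ is onto, $S_TS_T'$ is positive definite. So (9) is nonincreasing in $\sigma$ and tends to zero.

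Let $B_\sigma$ be the orthogonal projection of $B$ on $\{\tilde B:R_\sigma\tilde B=0\}$. It is bounded and equals $B$ at $\sigma=0$. Off a finite set not containing zero, it is rational in $\sigma$ and $B_{\sigma,T}$ is injective. The range of $B_{\sigma,T}$ lies in $\ker R_{\sigma,T}$, and both spaces have dimension $qT+n$, so they coincide. Let $h_\sigma$ be the least squares solution for $B_\sigma$. Then $\ell(\sigma)$ equals (9), which proves (8).

Since $h$ is regular, $h_0+\gamma h$ is regular for all but finitely many $\gamma$. Off a finite set of $\sigma$,
$$\|y-B_{\sigma,T}(h_\sigma+\gamma h)\|\le\ell(\sigma)^{1/2}+C|\gamma|,$$
and the right side is uniformly below $\sqrt a$ for small $\gamma$.

Move first along the segment from $h$ to $h_0+\gamma h$, keeping $B$ fixed. By convexity, the loss stays below $a$. Then follow $h_\sigma+\gamma h$. By Lemma 2, this gives a continuous path in $\{V_0<a\}$ starting at $W(h)$. Taking $\gamma$ small and $\sigma$ large makes its final value arbitrarily small. ∎

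**Proof of Theorem 2.** Let $\mathcal O$ be the component of $\{V_0<V_0(W)+\tau-2\vartheta\}$ containing $W$. By Lemma 1, $\mathcal O\subset\{V<V(W)+\tau\}$. Since $W$ is $\tau$-local, every $W'\in\mathcal O$ satisfies
$$V(W)\le V(W')\le\big(V_0(W')^{1/2}+V_E^{1/2}\big)^2.$$
Lemma 8 gives $V(W)\le V_E$. Inequality (3) with $\hat C=P_WX$ then gives the error bound. ∎

### 6.4 Proof of Corollary 1

(a) Since $n\ge q_0$, we have $\lceil n/q_0\rceil+1\le3n/q_0$, which gives the first claim. For $s=1$, condition (1) reads $n\le q_0^2(m_0-2)-q_0$. This holds when $m\le(q_0-1)(m_0-2)$, because then
$$n\le(q_0+1)\big((q_0-1)(m_0-2)-1\big)\le q_0^2(m_0-2)-q_0.$$

(b) We may assume $k\ge1$. Put $p=q_0(m_0-1)=k+s$. The hypothesis gives $n\ge p^2/q_0\ge k(m_0-1)$, so $d\ge m_0-1$. It also gives $sn\ge p^2\ge k(k+2s)$, so
$$2\lfloor d/2\rfloor\ge d-1>n/k-2\ge k/s.$$
Thus (2) holds. Finally, $m>q_0(m_0-1)^2$ and $q>q_0$ imply $n\ge p^2$. ∎

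### 6.5 Proof of Theorem 3

(a) For $q<q_0$, the fit is a limit of elements of $\mathcal C_{q,m}$. By Assumptions 1, 2 and 4, $\hat\delta_{q+1,m}$ is of exact order $\sqrt{NT}$.

For $q>q_0$, we have $\tau_{NT}>2\vartheta$ with probability approaching one. Corollary 1(b) and Theorem 2 give $\hat\delta_{q+1,m}=O_p(\sqrt{N+T})$. The residual differs from $E$ by a matrix of rank at most $r_0+qm$, so Assumption 3 gives a matching lower bound.

Consequently $DR_{q,m}=O_p(1)$ for $q\notin\{q_0,q_0+1\}$, while
$$DR_{q_0,m}\,DR_{q_0+1,m}=\hat\delta_{q_0,m}/\hat\delta_{q_0+2,m}\to_p\infty.$$
The maximum is therefore attained at $q_0$ or $q_0+1$ with probability approaching one.

(b) The hypothesis on $m$ implies $m\ge m_0$. Take the model of Theorem 1 for $(q_0,m)$, with i.i.d. standard normal errors, which satisfy Assumptions 2 and 3. Let $W_{q_0}$ be the minimizer in Theorem 1(a). It is $\tau_{NT}$-local once $\tau_{NT}\le\tau$.

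Then $\hat\delta_{q_0+1,m}$ is of exact order $\sqrt{NT}$. Hence $DR_{q_0,m}=O_p(1)$, and $DR_{q_0+1,m}$ is the only diverging ratio. ∎
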